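# Tight conditional lower bounds for graphlet kernels on bounded degree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphlet kernel compares two graphs through the counts of all their induced subgraphs on $k$ nodes. In graphs with $n$ nodes and maximum degree $d$, any one of these counts can be found in time $d^{O(k)}n$. We show that the kernel is much harder. Unless $\mathrm{FPT}=\#\mathrm{W}[1]$, it cannot be computed in time $2^{o(k\log k)}n^{O(1)}$ on unlabeled graphs of maximum degree 3, nor in time $2^{o(k^2)}n^{O(1)}$ at maximum degree $k$. Listing all features matches both bounds up to a constant in the exponent. For bounded degree graphs with arbitrarily many discrete node labels, the kernel takes near-linear time for $k=3$, and for $k\in\{4,5\}$ it is equivalent to counting 4-cycles. These barriers concern exact values: we also give a random feature map, computable in near-linear time for fixed $k$, $d$ and accuracy, that preserves kernel distances up to a small relative error.

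## 1 Introduction

Molecules, proteins and social networks are often compared through the small patterns they contain. The graphlet kernel of Shervashidze et al. (2009) does so by taking the inner product of two vectors of induced subgraph counts. For $k\in\{3,4,5\}$ and unlabeled graphs of maximum degree $d$, they obtain these vectors in time $O(nd^{k-1})$. Their experiments suggest that disconnected graphlets matter for accuracy, and they single out node labels as the main challenge left open.

Earlier work on the cost of such kernels falls into three groups. *Implicit* methods avoid the feature vectors: Kriege and Mutzel (2012) enumerate cliques in a product graph, which handles labels but takes time $n^{O(k)}$. *Local* methods exploit the degree bound: Patel and Regts (2019) count any single graphlet, connected or not, in time $d^{O(k)}n$. *Hardness* results cover the kernel over subgraphs of all sizes (Gärtner et al., 2003) and pattern counts in graphs of unbounded degree (Flum & Grohe, 2004; Curticapean et al., 2017a).

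This leaves a gap. Already at degree 3 there are $2^{\Theta(k\log k)}$ graphlets, although each costs only $2^{O(k)}n$ to count. Moreover, all their counts are polynomials in the counts of connected graphlets, and the connected subgraphs can be listed in time $2^{O(k)}n$. One would therefore expect a kernel trick that evaluates the inner product without visiting every feature.

**Paper contributions** We show that no such trick exists unless $\mathrm{FPT}=\#\mathrm{W}[1]$. Let $N$ be the number of unlabeled size-$k$ graphlets of maximum degree at most $d$. The kernel is computable in time $\tilde O(N^{O(1)}n)$, but not in time $N^{o(1)}n^{O(1)}$ (Section 3). This holds for every constant $d\ge3$, and for degree bounds $d(k)\le k$ under mild regularity conditions. For $d\ge4$ it holds on connected graphs. For discrete labels and bounded degree, we give a near-linear algorithm for $k=3$ and prove that $k=4,5$ are equivalent to counting 4-cycles (Section 4). Finally, we approximate kernel distances with relative error, at a cost independent of the number of labels (Section 5).

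Our starting point is the multivariate graph polynomial of Patel and Regts (2019). Isolating a hard term by linear combinations of oracle answers is standard in counting complexity (Curticapean et al., 2017a), and small components serve as names in the reductions of Bodlaender et al. (2016). Running time lower bounds from $\mathrm{FPT}\neq\mathrm{W}[1]$ are also the subject of Molter (2026). The difficulty specific to the graphlet kernel is that it also counts every way of breaking a name into fragments. We cancel all fragments at once by a dimension argument.

## 2 Graphlet kernels

### 2.1 Notation

Graphs are simple and undirected, and need not be connected. We write $|H|$ for the number of nodes of $H$, and $H[W]$ for the subgraph induced by $W$. In a *labeled* graph each node carries an integer of $O(\log n)$ bits, which isomorphisms must preserve. An unlabeled graph has a single label. Input graphs have at most $n$ nodes, and $\tilde O$ hides a fixed power of $\log n$. Logarithms of numbers are to base 2.

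**Definition 1 (Graphlet kernel)** *For each isomorphism class $F$ of graphs on $k$ nodes, let $f_G(F)$ be the number of node sets $W$ with $G[W]\cong F$. The graphlet kernel is $K_k(G,G')=f_G^\top f_{G'}$.*

Normalizing $f_G$ to a probability vector changes $K_k$ by a known factor, so it does not affect the complexity.

By $\mathrm{FPT}\ne\#\mathrm{W}[1]$ we mean that no algorithm counts the $t$-cliques of an $n$-node graph in time $g(t)n^{O(1)}$, for any function $g$. If only computable $g$ are excluded, the $o(\cdot)$ in our lower bound should be read with a computable rate.

We use the standard bound that, for $0<t\le p$, a set of at most $p$ elements has at most
$$(ep/t)^t \tag{1}$$
subsets of size at most $t$.

### 2.2 The graphlet polynomial

Take a variable $x_C$ of degree $|C|$ for each isomorphism class $C$ of connected graphs. For any graph $F$, let $x_F$ be the product of the variables of its components, with $x_\emptyset=1$. Put
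$$P_G=\sum_{W\subseteq V(G)}x_{G[W]}.$$
This polynomial is multiplicative over disjoint unions. Let $[A]_k$ be the degree-$k$ part of a series $A$, and let $\langle\cdot,\cdot\rangle$ be the inner product in which monomials are orthonormal. Then
$$K_k(G,G')=\langle [P_G]_k,[P_{G'}]_k\rangle. \tag{2}$$

Using the formal logarithm, define for every nonempty graph $H$
$$\Phi_H=\sum_{W\subseteq V(H)}(-1)^{|H|-|W|}\ln P_{H[W]},$$
$$L_H=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{U\in\pi}x_{H[U]}, \tag{3}$$
where $\pi$ ranges over the partitions of $V(H)$. We call $L_H$ the *cumulant* of $H$. The next lemma is the usual cluster expansion.

**Lemma 2** *We have $\Phi_H=L_H+(\text{terms of degree}>|H|)$. If $H$ is disconnected, then $\Phi_H=0$. Moreover,*
$$\ln P_G=\sum_{U:\ G[U]\text{ connected}}\Phi_{G[U]}. \tag{4}$$

**Proof** The series $\ln P_{H[W]}$ is the sum of $\frac{(-1)^{j-1}}{j}\prod_i x_{H[U_i]}$ over all tuples $(U_1,\dots,U_j)$ of nonempty subsets of $W$. The alternating sum over $W$ retains exactly the tuples that cover $V(H)$. These have degree at least $|H|$, with equality only for ordered partitions. This gives the first claim.

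If $H$ is a disjoint union of two nonempty graphs, then $\ln P_{H[W]}$ is a sum of two terms, each depending on the part of $W$ in one of them. The alternating sum removes both. Equation (4) now follows by Möbius inversion. ■

### 2.3 Explicit computation

A graph of maximum degree $d\ge1$ has at most $n(ed)^{j-1}$ connected node sets of size $j$ (Borgs et al., 2013). Those of size at most $k$ can be listed by adding one node at a time. A canonical form of a graph on at most $k$ nodes is computable in time $2^{O(k)}$ (Babai & Luks, 1983). Hence we can evaluate (4) and exponentiate, discarding degrees above $k$, with
$$2^{O(k)}nd^{k-1} \tag{5}$$
operations on truncated series. For $3\le d\le k$ put
$$h(k,d)=dk\log(2k/d).$$

**Proposition 3** *On unlabeled graphs of maximum degree at most $d$, where $3\le d\le k$, the kernel $K_k$ is computable in time $\tilde O(2^{O(h(k,d))}n)$.*

**Proof** By (1), at most $(k+1)(ek/d)^{dk/2}=2^{O(h)}$ graphs have at most $k$ nodes and maximum degree at most $d$. This bounds the number of monomials in each truncated series. Since $h\ge dk$, the claim follows from (5) and (2). ■

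## 3 Bounded degree graphs

Call a function $d(k)$, defined for $k\ge3$, a *degree bound* if it is computable in time polynomial in $k$ and satisfies $3\le d(k)\le k$ and $d(k)\le d(k+1)\le2d(k)$.

**Theorem 4** *Assume $\mathrm{FPT}\ne\#\mathrm{W}[1]$, and let $d(k)$ be a degree bound. No algorithm, given $k$ and two unlabeled graphs of maximum degree at most $d(k)$, computes $K_k$ in time*
$$2^{o(h(k,d(k)))}\,n^{O(1)}.$$
*If $d(k)\ge4$ for all large $k$, this holds even for connected input graphs.*

The choices $d(k)=3$ and $d(k)=k$ give the bounds in the abstract. Since $k\log d=o(h)$, the theorem also excludes every running time polynomial in $nd^{k}$.

The proof has three ingredients. Kernel values give access to products of cumulants (Section 3.1). Such products count the solutions of a constraint problem, provided that some combination of cumulants involves many connected graphlets and no disconnected ones (Section 3.2). A combination of this kind exists already at degree 3 (Section 3.3).

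### 3.1 From cumulants to graphs

A *combination of degree $t$* is an expression $A=\sum_H a_HL_H$ with integer coefficients, taken over connected graphs $H$ on $t$ nodes. Its *cost* is $t2^t\sum_H|a_H|$.

**Lemma 5** *Let $A_1,\dots,A_a$ and $A'_1,\dots,A'_b$ be combinations of total cost $\Gamma$. Suppose that the degrees in each of the two lists sum to $k'$, where $1\le k'\le k$. Then $\langle\prod_iA_i,\prod_jA'_j\rangle$ is an explicit integer combination of at most $2^{a+b}(k+1)^2$ values $K_k(G,G')$. The graphs may be chosen in either of two ways.*

*(a) They have at most $\Gamma+k$ nodes. Each $G$ is a disjoint union of isolated nodes and induced subgraphs of graphs used in the $A_i$, and likewise for $G'$ and the $A'_j$.*

*(b) If all the combinations have degree at least 2 and use graphs of maximum degree at most $\Delta$, then $G$ and $G'$ are connected, with $O(k(\Gamma+1))$ nodes and maximum degree at most $\max(3,\Delta+1)$.*

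**Proof** (a) Let $A_i=\sum a_HL_H$ have degree $t$. For every $H$ and $W\subseteq V(H)$, put $|a_H|$ disjoint copies of $H[W]$ into a graph $G_i^+$ or $G_i^-$, according to the sign of $a_H(-1)^{t-|W|}$. Then
$$\ln P_{G_i^+}-\ln P_{G_i^-}=\sum_H a_H\Phi_H.$$
By Lemma 2, $P_{G_i^+}-P_{G_i^-}$ equals $A_i$ plus terms of higher degree.

Let $x$ be the variable of a single node with a fixed label. Adding such an isolated node multiplies $P_G$ by $1+x$. By multiplicativity,
$$\big((1+x)-1\big)^{k-k'}\prod_i\big(P_{G_i^+}-P_{G_i^-}\big) \tag{6}$$
is an integer combination of at most $2^a(k+1)$ polynomials $P_G$. Its degree-$k$ part is $x^{k-k'}\prod_iA_i$. Treat the second list in the same way. Multiplying both arguments by one monomial preserves the inner product, so (2) gives the claim.

(b) Replace each copy of $H[W]$ by a *slot*, that is, a copy of all $t$ nodes of $H$ with no edges. Take one long path whose nodes carry the fixed label. Join every slot node to its own path node, keeping these path nodes at distance at least $3k$ from each other and from the ends. The result is a tree $T$. To *activate* a slot is to insert the edges of $H[W]$. We work modulo terms of degree above $k$.

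A connected set of at most $k$ nodes meets at most one slot. So by (4), activating a slot adds to $\ln P$ a series $D_{H,W}$ that depends only on $H$ and $W$. Consider
$$\sum_W(-1)^{t-|W|}D_{H,W}.$$
The contribution of a node set $U$ depends on $W$ only through $W\cap U$, so it cancels unless $U$ contains the whole slot. As $t\ge2$, the slot itself is connected only when $W=V(H)$. The sum is therefore $L_H$ plus terms of higher degree.

Let $D_i^\pm$ be the sum of the series $D_{H,W}$ over the slots of $G_i^\pm$. For each $i$, activate either the slots of $G_i^+$ or those of $G_i^-$. The signed sum of the resulting $2^a$ polynomials is
$$P_T\prod_i\big(e^{D_i^+}-e^{D_i^-}\big)=\prod_iA_i+(\text{terms of higher degree}).$$
By (4), lengthening the path by one node multiplies $P$ by a fixed series $1+x+(\text{terms of higher degree})$. This operation replaces the addition of an isolated node in (6). ■

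### 3.2 Encoding constraints

An *instance* $I$ consists of a 3-regular graph on $q$ nodes, pairwise disjoint nonempty sets of values $X_w$ for its nodes $w$, and a relation $R_e\subseteq X_w\times X_{w'}$ for each edge $e=ww'$. Its *size* is $\nu=\sum_w|X_w|+\sum_e|R_e|$. Let $\#I$ be the number of ways to choose one value per node so that all relations hold.

Counting $t$-cliques, $t\ge4$, reduces to computing $\#I$ with $q=t(t-1)$. Take a node $(i,j)$ for all distinct $i,j\le t$, whose values are copies of the nodes of the input graph. For each $i$, impose equality along a cycle through the nodes $(i,\cdot)$. Between $(i,j)$ and $(j,i)$, impose adjacency. Then $\#I$ is $t!$ times the number of $t$-cliques.

**Definition 6 (Pure combination)** *A combination $v=\sum_Cv_CL_C$ is pure if $v=\sum_Cv_Cx_C$. Its support is the set of isomorphism classes $C$ with $v_C\neq0$.*

Let $v$ be pure of degree $s$, with support of size at least $3\nu$. Give each value $a$ three graphs $C_{a,1},C_{a,2},C_{a,3}$ from the support, using no graph twice. Let $M$ be the product of the coefficients $v_C$ of all graphs used, and set
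$$(\theta_1,\theta_2,\theta_3)=(1,1,-2),\qquad u_{a,i}=\theta_iM/v_{C_{a,i}}\in\mathbb Z.$$
In each of these graphs fix a node of minimum degree, its *port*. Let $C\sim C'$ be the disjoint union of $C$ and $C'$ with one edge added between the ports. For each edge $e$ of the instance, define a combination of degree $2s$:
$$A_e=\sum_{(a,b)\in R_e}\ \sum_{i,j=1}^3u_{a,i}\,u_{b,j}\,L_{C_{a,i}\sim C_{b,j}}.$$

**Lemma 7** *With this notation,*
$$\Big\langle\prod_eA_e,\ v^{3q}\Big\rangle=(-1)^{3q/2}\,(3q)!\,(-4M^3)^q\cdot\#I. \tag{7}$$

**Proof** Since $v$ is pure, $v^{3q}$ contains only variables of degree $s$. We may therefore set all other variables to zero in each $A_e$.

Consider (3) for the connected graph $C\sim C'$. A partition survives only if it consists of two connected blocks of $s$ nodes each. If one block contained both ports, the other would lie within $C$ or $C'$ and avoid its port, so it would have fewer than $s$ nodes. Hence neither block contains the added edge, and the blocks are $V(C)$ and $V(C')$. Thus $A_e$ becomes
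$$-\sum_{(a,b)\in R_e}y_ay_b,\qquad\text{where }y_a=\sum_iu_{a,i}\,x_{C_{a,i}}.$$

Expand the product over the $3q/2$ edges by choosing a pair from each relation. Every node $w$ then receives three values $a_w,b_w,c_w\in X_w$. A monomial $\prod x_C^{m_C}$ with $\sum m_C=3q$ has coefficient $(3q)!\prod v_C^{m_C}/m_C!$ in $v^{3q}$. Different nodes use disjoint sets of variables, so the chosen pairs contribute
$$(-1)^{3q/2}(3q)!\prod_wM^3\,\tau(a_w,b_w,c_w),\qquad \tau(a,b,c)=\sum_{i,j,l}\frac{\theta_i\theta_j\theta_l}{\mu}.$$
Here $\mu$ is 1, 2 or 6, according to whether $(a,i),(b,j),(c,l)$ are all distinct, exactly two coincide, or all coincide.

If $a,b,c$ are not all equal, one of them, say $a$, differs from both others. Then $\mu$ does not depend on $i$, and $\sum_i\theta_i=0$ gives $\tau=0$. If $a=b=c$, then
$$\tau=6\theta_1\theta_2\theta_3+\tfrac32\sum_{i\ne j}\theta_i^2\theta_j+\tfrac16\sum_i\theta_i^3=-12+9-1=-4.$$
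So exactly the solutions of $I$ contribute, each with the weight stated in (7). ■

### 3.3 Pure combinations with large support

Fix an integer $r\ge1$. Let $\mathcal C_j$ be the set of isomorphism classes of connected unlabeled graphs on $j$ nodes with maximum degree at most $r+2$ and minimum degree at most $r+1$. Put $c_j=|\mathcal C_j|$, $\alpha=1600$ and $\beta=200\alpha^2$.

**Lemma 8** *For all $j\ge1$ and $S\ge\max(j,r)$,*
$$\Big(\frac{j}{\alpha r}\Big)^{rj/2}\le c_j\le\Big(\frac{\alpha S}{r}\Big)^{rj/2}.$$

**Proof** A graph in $\mathcal C_j$ consists of a spanning tree and at most $rj/2+1$ further edges. There are at most $4^j$ trees up to isomorphism, and at most $4^j$ ways to choose one further edge or none. By (1) with $p=jS/2$, the remaining edges can be chosen in at most $(eS/r)^{rj/2}$ ways. As $16^j\le256^{rj/2}$ and $256e<\alpha$, the upper bound follows.

The lower bound is trivial for $j\le\alpha r$. Otherwise let $g=\lfloor j/2r\rfloor$. In $\{1,\dots,j\}$ fix $r$ left groups and $r$ right groups, all disjoint and of size $g$. Join each left group to each right group by a perfect matching. Since $g!\ge((g+1)/2e)^{g+1}$, the number of choices is
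$$(g!)^{r^2}\ge(j/4er)^{rj/2}.$$
The union of any such graph with the path $1,2,\dots,j$ lies in $\mathcal C_j$.

Given a representative of the resulting class, the choice is determined by an ordered Hamiltonian path and a subset of its edges. So each class arises at most $j(r+2)^j2^j\le144^{rj/2}$ times. Finally, $4e\cdot144<\alpha$. ■

For large $k$, take $j=k$ and $r=\min(d-2,\lfloor k/\alpha^2\rfloor)$. Together with (1), this shows that the number $N$ of size-$k$ graphlets of maximum degree at most $d$ is $2^{\Theta(h(k,d))}$. Proposition 3 and Theorem 4 thus give the bounds in terms of $N$ stated in the introduction.

We next find a size at which connected graphs outnumber disconnected ones. The generating function argument is a finite version of one used by Wright (1967) and Bell (2000).

**Lemma 9** *Let $S\ge\alpha^2r$ be an integer and put $B=rS\log(S/r)$. In time $2^{O(B)}$ one can find an integer $s$ with $S<s\le\beta S$ and a pure combination of graphs in $\mathcal C_s$ whose support has size at least $2^{B/4-1}$.*

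**Proof** Let $b_s$ be the number of isomorphism classes of disconnected graphs on $s$ nodes whose components all lie in $\bigcup_j\mathcal C_j$. We claim that $c_s\ge2b_s$ for some $s$ with $S<s\le\beta S$.

Suppose not. Put
$$\gamma=(\alpha S/r)^{r/2},\qquad z=\frac1{13\gamma},\qquad\sigma_m=\sum_{j\le m}c_jz^j.$$
Lemma 8 gives $\sigma_S\le\sum_{j\ge1}13^{-j}=1/12$. A disconnected graph on at most $m$ nodes has at least two components, each on at most $m-1$ nodes. So if $S<m\le\beta S$ and $\sigma_{m-1}\le1/6$, then
$$\sigma_m\le\sigma_S+2\sum_{s\le m}b_sz^s\le\frac1{12}+2\sum_{i\ge2}\sigma_{m-1}^i\le\frac1{12}+\frac1{15}<\frac16.$$
By induction, $c_m^{1/m}\le13\gamma$ for $m=\beta S$. But Lemma 8 gives $c_m^{1/m}\ge200^{r/2}\gamma>14\gamma$. This contradiction proves the claim.

Fix such an $s$, and let $C\in\mathcal C_s$. Every component of a proper induced subgraph of $C$ has a node that has lost a neighbor, so it lies in some $\mathcal C_j$. By (3), the $c_s$ polynomials $L_C-x_C$ therefore lie in a space of dimension $b_s\le c_s/2$. The linear system
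$$\sum_{C\in\mathcal C_s}v_C(L_C-x_C)=0$$
has at least $c_s/2$ free variables. Set them all to 1, solve, and clear denominators. The result is a pure combination with support of size at least $c_s/2$. Since $S/r\ge\alpha^2$, Lemma 8 gives $c_s\ge(S/r)^{rS/4}=2^{B/4}$.

For the running time, note that $B\ge S\log S$, so $s^s=2^{O(B)}$ for all $s\le\beta S$. By (1), there are $2^{O(B)}$ graphs on $\{1,\dots,s\}$ with at most $(r+2)s/2$ edges. Hence the classes, the numbers $b_s$ and $c_s$, and the cumulants can all be found by brute force in time $2^{O(B)}$. Gaussian elimination takes time polynomial in the size of the system. ■

### 3.4 The lower bound

**Proof of Theorem 4** Suppose that an algorithm runs in time $2^{\eta(k)h(k,d(k))}n^{O(1)}$ with $\eta(k)\to0$. Let $I$ be an instance of size $\nu$ on $q\le\nu$ nodes. All implied constants below are independent of $q$ and $\nu$.

*Choice of $k$.* For $k\ge k_0=3q\beta\alpha^2$ define
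$$S=\Big\lfloor\frac{k}{3q\beta}\Big\rfloor,\qquad r=\min\Big(d(k)-2,\Big\lfloor\frac S{\alpha^2}\Big\rfloor\Big),\qquad B(k)=rS\log\frac Sr.$$
Then $B(k_0)$ is a constant, and $B(k)\to\infty$. When $k$ increases by one, $S$ at most doubles, and $r$ is multiplied by a factor between 1 and 4. Hence $B(k+1)\le16B(k)$.

Choose the least $k\ge k_0$ with $B(k)\ge4\log(6\nu)$. Then $B=B(k)=O(\log\nu)$. Since $S\le B\le k^2$ and $k\le6q\beta S$, we have $\sqrt{\log\nu}\le k=O(q\log\nu)$. Moreover,
$$h(k,d(k))=O(q^2B)=O(q^2\log\nu). \tag{8}$$
Indeed, if $r=d(k)-2$, then $r\le d(k)\le3r$, and (8) follows from $k\le6q\beta S$. Otherwise $B=\Omega(S^2)$, while $h=O(k^2)$.

*The reduction.* In time $\nu^{O(1)}$, Lemma 9 gives a pure combination $v$ with support of size at least $3\nu$. Its degree $s$ satisfies $3qs\le k$ and $2^s=\nu^{O(1)}$. Form the combinations $A_e$. Ports have degree at most $r+1$, so all graphs involved have maximum degree at most $r+2\le d(k)$.

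The coefficients of $v$ and $A_e$ have $\nu^{O(1)}$ bits, which may be too many for Lemma 5. We therefore evaluate (7) modulo primes. The factor multiplying $\#I$ in (7) is a nonzero integer of $\nu^{O(1)}$ bits. So we can find $q\lceil\log\nu\rceil+1$ primes of size $\nu^{O(1)}$ that do not divide it.

For each such prime $p$, replace the coefficient of every cumulant in $v$ and in the $A_e$ by its residue modulo $p$. Cumulants have integer coefficients, so the left side of (7) is unchanged modulo $p$. The $9q/2$ factors now have total cost $\nu^{O(1)}$, and Lemma 5(a) evaluates their inner product. This gives $\#I$ modulo $p$. As $\#I\le\nu^q$, the Chinese remainder theorem recovers $\#I$.

*Running time.* We make $2^{O(q)}\nu^{O(1)}$ calls on graphs with $\nu^{O(1)}$ nodes. By (8), each takes time $\nu^{O(q^2\eta(k))+O(1)}$. Since $k\ge\sqrt{\log\nu}$, we have $q^2\eta(k)\le1$ once $\nu$ exceeds a threshold depending only on $q$. Below that threshold, the time is bounded by a function of $q$. So $\#I$ is computable in time $g(q)\nu^{O(1)}$ for some function $g$, and the reduction from cliques gives $\mathrm{FPT}=\#\mathrm{W}[1]$.

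For connected inputs, enlarge $k_0$ if necessary so that $d(k_0)\ge4$, replace $d(k)-2$ by $d(k)-3$, and use Lemma 5(b). Now $r$ grows by a factor of at most 5 per step, and $d(k)\le4r$ in the first case of (8). Only the constants change. ■

## 4 Labeled graphs

With labels, a single node can serve as a name, and the reduction no longer needs $k$ to grow with $n$.

**Corollary 10** *Unless $\mathrm{FPT}=\#\mathrm{W}[1]$, no algorithm computes $K_k(G,G')$ on labeled graphs in time $g(k)n^{O(1)}$, for any function $g$. This holds even if $G$ has maximum degree 1 and $G'$ has no edges.*

**Proof** Take $3\nu$ single nodes $C$ with distinct labels. Then $v=\sum_CL_C$ is pure of degree 1, and each $C\sim C'$ is an edge. Apply Lemmas 7 and 5(a) with $k=3q$. ■

The corollary also follows from a theorem of Curticapean et al. (2017b): counting $k$-matchings is $\#\mathrm{W}[1]$-hard in bipartite graphs with degree at most 2 on one side. Each node on that side becomes a clique of $G$ labeled by its neighbors, and $G'$ contains each label once. Neither argument says anything about the sizes used in practice, to which we now turn.

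**Theorem 11** *Consider labeled graphs of maximum degree at most $d$, where $d\ge1$.*

*(a) $K_3$ is computable in time $\tilde O(nd^2)$.*

*(b) For $k\in\{4,5\}$, computing $K_k$ reduces in time $\tilde O(nd^{k-1})$ to counting the 4-cycles of $O(\log^4n)$ graphs with $O(nd^{k-1})$ edges each.*

*(c) For $k\in\{4,5\}$, counting the 4-cycles of a graph with $m$ edges reduces in time $\tilde O(m)$ to $O(1)$ evaluations of $K_k$ on graphs with $O(m)$ nodes. These can be taken to have maximum degree at most 1, or to be connected with maximum degree at most 3.*

**Proof** We start with (a) and (b), and put $m=nd^{k-1}$. By (4), each polynomial $[\ln P_G]_j$ with $j\le k$ has $O(m)$ terms and is computable in time $\tilde O(m)$. Exponentiating expresses $[P_G]_k$ as a combination of $O(1)$ products of these polynomials. So it suffices to compute the inner product of such a *left* product for $G$ with a *right* product for $G'$.

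Split every factor according to the number of variables in its monomials, counted with multiplicity. Write each monomial as a sorted tuple of variables. A factor then becomes a table of distinct weighted rows, and each side has at most $k$ columns in total. We must sum the product of the weights over all choices of one row per table for which the two sides carry the same multiset of entries.

The multisets agree if and only if some bijection between left and right columns matches equal entries. Apply inclusion–exclusion over these bijections. This leaves $O(1)$ sums, each requiring the entries to be constant on the classes of a partition of the columns. We call these classes *attributes*. Each attribute is closed under a bijection, so it has equally many left and right columns.

Fix one such sum, and discard the rows that violate an equality within their own table. Call a table *wide* if it has at least two columns. An attribute that occurs in no wide table contributes a scalar factor, computable in time $\tilde O(m)$. Every other one-column table can be multiplied into the weights of a wide table containing its attribute. If there are at most two wide tables, we sort them by their common attributes and obtain the sum in time $\tilde O(m)$. This is always the case for $k=3$, which proves (a).

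For $k\le5$, each side has at most two wide tables, and a side with two has at most one further column. We arrange four tables $T_1,\dots,T_4$ in a cycle so that the tables containing any given attribute are consecutive. This can fail only if an attribute lies in exactly two opposite tables.

- If there are three wide tables, duplicate one, give the rows of the duplicate weight 1, and place it next to the original. Each opposite pair contains one of these two, and they have the same attributes.
- If there are four, alternate left and right. An attribute lying in both wide tables of one side has at least two columns on the other side. One of these belongs to a wide table.

Define a matrix $Y_i$ as follows. Its rows are indexed by the values of the attributes shared by $T_{i-1}$ and $T_i$, and its columns by those shared by $T_i$ and $T_{i+1}$. Each entry is the total weight of the rows of $T_i$ with these values. Agreement between neighboring tables implies agreement throughout, so our sum equals $\operatorname{tr}(Y_1Y_2Y_3Y_4)$.

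Each $Y_i$ has $O(m)$ nonzero entries, which after scaling by a constant are integers of $O(\log n)$ bits. Splitting by sign and binary digit leaves $O(\log^4n)$ traces of products of 0/1 matrices. Each counts the 4-cycles that meet all four layers of a layered graph with $O(m)$ edges. Inclusion–exclusion over the layers reduces this to 16 ordinary 4-cycle counts, proving (b).

For (c), let $Y$ be the adjacency matrix of the given graph. Its number of 4-cycles is
$$\tfrac18\Big(\operatorname{tr}Y^4-2\sum_a\deg(a)^2+2m\Big).$$
Use the labels $(a,i)$, where $a$ is a node and $i\in\mathbb Z_4$. Let $A_i$ be the sum, over all ordered adjacent pairs $(a,b)$, of the cumulant of an edge with labels $(a,i)$ and $(b,i+1)$. This cumulant is the variable of that edge minus $x_{(a,i)}x_{(b,i+1)}$. No edge variable occurs in both $A_0A_2$ and $A_1A_3$. Hence
$$\langle A_0A_2,A_1A_3\rangle=\sum_{a_0,a_1,a_2,a_3}Y_{a_0a_1}Y_{a_2a_3}\cdot Y_{a_1a_2}Y_{a_3a_0}=\operatorname{tr}Y^4.$$
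Lemma 5 with $k'=4$ completes the proof. ■

Thus, for fixed $d\ge1$, $k\in\{4,5\}$ and $c\ge1$, the labeled kernel is computable in time $\tilde O(n^c)$ if and only if 4-cycles can be counted in time $\tilde O(m^c)$. The $O(m^{3/2})$ algorithm of Chiba and Nishizeki (1985) gives time $\tilde O(n^{3/2})$, although $f_G$ may have $\binom nk$ nonzero entries. A linear bound, as in the unlabeled case, would count 4-cycles in near-linear time in all graphs.

## 5 Sketching graphs

Our lower bounds apply equally to the exact distance $\|f_G-f_{G'}\|$. Indeed, the coefficients of the polynomials $P_G$ in (6) sum to zero, and so do those on the other side. Hence $K_k(G,G')$ may be replaced by $-\frac12\|f_G-f_{G'}\|^2$ throughout Lemma 5.

Approximate distances are much cheaper. Uniform sampling of graphlets gives only an additive error, and it rarely sees an edge when $k^2d\ll n$. We obtain a relative error by evaluating $[P_G]_k$ at random points. The estimator follows the second moment sketch of Alon et al. (1999). Kane et al. (2012) use random roots of unity to count subgraphs, and Pham and Pagh (2013) sketch polynomial features without expanding them.

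**Theorem 12** *Let $0<\epsilon,\delta<1$ and $p=\lceil4^k/(\epsilon^2\delta)\rceil$. There is a random linear map $\Psi$ into $\mathbb C^p$ such that, for any two labeled graphs, with probability at least $1-\delta$,*
$$(1-\epsilon)\|f_G-f_{G'}\|^2\le\|\Psi f_G-\Psi f_{G'}\|^2\le(1+\epsilon)\|f_G-f_{G'}\|^2.$$
*The same holds for the normalized vectors. If $G$ has maximum degree at most $d$, where $d\ge1$, then $\Psi f_G$ is computable in time $\tilde O(2^{O(k)}p\,nd^{k-1})$.*

**Proof** Let $t$ be the least power of two above $2k$. For the connected graphs $C$ on at most $k$ nodes, let the $\zeta_C$ be $4k$-wise independent uniform $t$-th roots of unity. They can be obtained by hashing canonical forms.

Identify a real vector $f$ with the polynomial $A=\sum_Ff(F)x_F$ of degree $k$. Distinct monomials of degree at most $2k$ are orthonormal as functions of $\zeta$. So
$$\mathbb E|A(\zeta)|^2=\|f\|^2,\qquad\mathbb E|A(\zeta)|^4=\langle A^2,A^2\rangle.$$
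A monomial of $A^2$ is a product of at most $2k$ variables, so it has at most $4^k$ divisors. Applying the Cauchy–Schwarz inequality to each coefficient of $A^2$ gives $\langle A^2,A^2\rangle\le4^k\|f\|^4$.

Let the coordinates of $\Psi f$ be $p$ independent copies of $A(\zeta)/\sqrt p$. Then $\|\Psi f\|^2$ has mean $\|f\|^2$ and variance at most $4^k\|f\|^4/p$. Chebyshev's inequality, applied to the difference of the two vectors, gives the error bound.

To compute a coordinate of $\Psi f_G$, substitute $\zeta_Cz^{|C|}$ for $x_C$ in (4), exponentiate, and read off the coefficient of $z^k$. The operations counted in (5) now act on univariate polynomials of degree at most $k$, and can be carried out exactly in the $t$-th cyclotomic field. ■

## 6 Conclusions

Assuming $\mathrm{FPT}\ne\#\mathrm{W}[1]$, an exact graphlet kernel algorithm that is polynomial in $n$ must pay a power of the number of graphlets, even on unlabeled graphs of maximum degree 3. The cost comes from the disconnected graphlets, since the connected ones can be listed within the bound (5). With discrete labels, the kernel is as hard as counting 4-cycles already at $k=4$. Allowing a small relative error in distances removes both obstacles.

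We have not determined the best constant in the exponent of Proposition 3, nor whether Theorem 4 holds for connected graphs of maximum degree 3. Continuous labels also remain open.
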